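# Existence of Equilibria in Robust Constrained Markov Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Constrained Markov Games (RCMGs) model agents who face both uncertain transitions and cost constraints. The main theorem of Chang et al. [1] asserts that every finite RCMG has an *Upper Robust and Feasible Nash Equilibrium* (Upper-RFNE). We show that this statement is false, even under Slater's condition, so we do not prove it as printed. We instead give one short proof of two corrected statements. Under Slater's condition, an equilibrium exists in which the multipliers satisfy the first-order condition that [1] treats as equivalent to optimality. If each agent's reward and costs also share a worst-case kernel, an Upper-RFNE exists exactly as originally defined, and neither hypothesis can be dropped. The proof applies Brouwer's theorem once, to policies, kernels and normalized multipliers together. It needs no set-valued maps, robust Bellman optimality operator, duality theorem or bound on the multipliers.

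## 1 INTRODUCTION

Agents in a shared environment often have to respect a budget without knowing the dynamics exactly. Chang et al. [1] formalize this situation as an RCMG. They fold each agent's costs into its reward with Lagrange multipliers and evaluate the result under a single worst-case kernel. A profile at which every agent is at a saddle point of this *surrogate Lagrangian* is an Upper-RFNE. Their Theorem 5.7 asserts that one exists whenever states and actions are finite. The argument, developed over four appendices, applies Kakutani's theorem to the composition of a dual-solution map and a robust best-response map.

That argument treats the surrogate Lagrangian as convex in the multipliers. It is a minimum of affine functions, however, and is therefore concave. Minimizing it and satisfying its first-order condition are different requirements, and only the second can be met in general under Slater's condition. This work makes the following contributions:

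- We disprove Theorem 5.7 of [1]. Example 4.4 satisfies Slater's condition and has a convex, compact, $(s,a)$-rectangular uncertainty set, but has no Upper-RFNE. The composite map of [1] has no fixed point there either.
- We prove a corrected existence theorem (Theorem 5.3). Under Slater's condition, it gives the first-order conclusion for every compact rectangular uncertainty set, and the original conclusion when the surrogate is tight.
- We simplify the method. Instead of computing best responses, worst-case kernels and optimal multipliers and studying how they vary, we make all three coordinates of one fixed point. The map involved only evaluates a given policy under a given kernel, apart from a worst-case cost in the tight case.

## 2 RELATED WORK

**Robust Markov Games (RMGs)** Fink [2] proved that discounted stochastic games have stationary equilibria, and Kardeş et al. [3] extended this to uncertain models. Both use Kakutani's theorem. Treating nature as a player is standard in robust dynamic programming [4, 5] and in robust multi-agent learning [6], and we do the same.

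**Constrained Markov Games (CMGs)** Altman and Shwartz [7] established existence under a Slater condition, working with occupation measures. Our treatment of constraints combines two older ideas: John's normalization of multipliers [8], which also puts a weight on the objective, and the price-setting player of Arrow and Debreu [9].

**Robust Constrained MDPs (RCMDPs)** Ma et al. [10] showed that robust constrained MDPs can have a duality gap. By the inequalities in Remark 4.2, any such gap already excludes a single-agent Upper-RFNE. Our Example 4.4 also excludes the weaker reading of an Upper-RFNE as a fixed point of the composite map.

**Existence via Brouwer's Theorem** Deng et al. [11] adapt Nash's map to Markov games. Closest to our method, Barakat et al. [12] apply Brouwer's theorem to a projected gradient map for general-utility Markov games, without cost constraints or uncertain kernels. The projection step is the classical route to the Hartman–Stampacchia theorem on variational inequalities [13]. What we add is a choice of coordinates that handles robustness and constraints in that same step.

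## 3 PRELIMINARIES

**Markov Games** The agents $i\in\mathcal N$, states $s\in\mathcal S$ and joint actions $a\in\mathcal A=\prod_i\mathcal A_i$ range over finite sets. The discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho\in\Delta(\mathcal S)$ is arbitrary. Agent $i$ uses a stationary policy $\pi_i\in\Pi_i=\Delta(\mathcal A_i)^{\mathcal S}$. We write $\Pi=\prod_i\Pi_i$ and $\pi(a|s)=\prod_i\pi_i(a_i|s)$. Inequalities between vectors are componentwise.

For a payoff $f:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, a profile $\pi$ and a kernel $P$, define

$$
(T_f^{\pi,P}v)(s)=\sum_{a,s'}\pi(a|s)\,P(s'|s,a)\,\big[f(s,a,s')+\gamma v(s')\big],\qquad v\in\mathbb R^{\mathcal S}. \tag{1}
$$

Thus $T_f^{\pi,P}v=r+\gamma Mv$, where $r$ is the expected one-step payoff and $M$ is a stochastic matrix. The expected discounted sum of $f$, as a function of the starting state, is

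$$
v_f^{\pi,P}=\sum_{t\ge0}\gamma^tM^tr=(I-\gamma M)^{-1}r. \tag{2}
$$

It is fixed by $T_f^{\pi,P}$, linear in $f$, and continuous in $(f,\pi,P)$. For every $v$ we have $v_f^{\pi,P}-v=(I-\gamma M)^{-1}(T_f^{\pi,P}v-v)$, and the inverse has nonnegative entries. Hence

$$
T_f^{\pi,P}v\le v\ \Longrightarrow\ v_f^{\pi,P}\le v,
\qquad
T_f^{\pi,P}v\ge v\ \Longrightarrow\ v_f^{\pi,P}\ge v. \tag{3}
$$

**Brouwer's Theorem** Every continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point. This is the only non-elementary result we use.

## 4 ROBUST CONSTRAINED MARKOV GAME

In an RCMG, agent $i$ has a reward $R_i$, costs $C_i=(C_{i,1},\dots,C_{i,J})$ and thresholds $c_i\in\mathbb R^J$. Rewards and costs are real functions of $(s,a,s')$. The kernel lies in an uncertainty set $\mathcal P=\prod_s\mathcal P_s$, where each $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ is nonempty and compact, but not necessarily convex. This product form includes the $(s,a)$-rectangular form used in [1], and compactness ensures that the minima over $\mathcal P$ written there are attained.

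The values and their robust versions are

$$
V_i^{\pi,P}=\rho^\top v_{R_i}^{\pi,P},\qquad
\Lambda_{i,j}^{\pi,P}=\rho^\top v_{C_{i,j}}^{\pi,P},\qquad
\bar V_i^{\pi}=\min_{P\in\mathcal P}V_i^{\pi,P},\qquad
\bar\Lambda_{i,j}^{\pi}=\max_{P\in\mathcal P}\Lambda_{i,j}^{\pi,P}.
$$

The last two are continuous in $\pi$, being extrema of continuous functions over a fixed compact set. A profile $\pi$ is a *Robust and Feasible Nash Equilibrium* (RFNE) if each $\pi_i$ maximizes $\bar V_i$ subject to $\bar\Lambda_i\le c_i$, given $\pi_{-i}$. For $\lambda_i\in\mathbb R^J_+$, the surrogate Lagrangian is

$$
\bar V_i^{SL}(\pi,\lambda_i)=\min_{P\in\mathcal P}L_i(\pi,P,\lambda_i),
\qquad
L_i(\pi,P,\lambda_i)=V_i^{\pi,P}-\lambda_i^\top\big(\Lambda_i^{\pi,P}-c_i\big). \tag{4}
$$

**Definition 4.1** (Upper-RFNE, [1, Definition 4.2])**.** A profile $\pi$ is an Upper-RFNE if every agent $i$ has a multiplier $\lambda_i\ge0$ such that

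$$
\bar V_i^{SL}\big((\pi_i',\pi_{-i}),\lambda_i\big)\le\bar V_i^{SL}(\pi,\lambda_i)\qquad\text{for all }\pi_i'\in\Pi_i, \tag{U1}
$$

$$
\bar V_i^{SL}(\pi,\lambda_i)\le\bar V_i^{SL}(\pi,\lambda_i')\qquad\text{for all }\lambda_i'\ge0. \tag{U2}
$$

**Remark 4.2.** *Although it was intended as a relaxation, every Upper-RFNE is an RFNE.* If $\bar\Lambda_{i,j}^\pi>c_{i,j}$, the right side of (U2) tends to $-\infty$ as $\lambda'_{i,j}\to\infty$. So (U2) forces $\bar\Lambda_i^\pi\le c_i$. Moreover, any deviation $\pi'=(\pi_i',\pi_{-i})$ with $\bar\Lambda_i^{\pi'}\le c_i$ satisfies

$$
\bar V_i^{\pi'}\le\bar V_i^{SL}(\pi',\lambda_i)\le\bar V_i^{SL}(\pi,\lambda_i)\le\bar V_i^{SL}(\pi,0)=\bar V_i^\pi.
$$

Theorem 5.7 of [1] assumes only finite state and action spaces and bounded data. Both of the following games meet those assumptions. In each, $J=1$, and Agent 2 has the vacuous constraint $C_2=0$, $c_2=1$.

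**Example 4.3** (Failure without strict feasibility)**.** There is one state, and hence no uncertainty. Let $a_1,a_2\in\{0,1\}$, with

$$
R_1=a_1,\qquad C_1=a_1a_2,\qquad c_1=0,\qquad R_2=\mathbf 1\{a_1=a_2\}.
$$

Let $x$ and $y$ be the probabilities of $a_1=1$ and $a_2=1$. Agent 1 always has the feasible reply $x=0$. In an RFNE, $y=0$ forces $x=1$ and then $y=1$, while $y>0$ forces $x=0$ and then $y=0$. So there is no RFNE, and by Remark 4.2 no Upper-RFNE.

**Example 4.4** (Failure with strict feasibility)**.** Play starts at $s_0$ and moves to one of two absorbing states $s_1,s_2$, after which all rewards and costs vanish. For each joint action at $s_0$, nature may choose any distribution on $\{s_1,s_2\}$. Agent 2 chooses $a_2\in\{0,1\}$ and receives $1$ if $a_2=\mathbf 1\{a_1=\mathsf A\}$, and $0$ otherwise. Agent 1 has threshold $c_1=1$ and the following pairs $(R_1,C_1)$.

| $a_1$ | Transition to $s_1$ | Transition to $s_2$ |
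|---|---|---|
| $\mathsf A$ | $(2+2a_2,\ 0)$ | $(8,\ 3)$ |
| $\mathsf B$ | $(1,\ 0)$ | $(6,\ 2)$ |
| $\mathsf O$ | $(0,\ 0)$ | $(0,\ 0)$ |

Action $\mathsf O$ is strictly feasible against every opponent policy and every kernel. Appendix B shows that this game nevertheless has no Upper-RFNE.

Section 5 of [1] tests optimality of a multiplier by asking whether $0$ lies in the convex hull of the gradients $c_i-\Lambda_i^{\pi,P}$ over worst-case kernels $P$. We take this test as a definition, with the usual adjustment at the boundary of $\mathbb R^J_+$.

**Definition 4.5** (First-order Upper-RFNE)**.** A profile $\pi$ is a first-order Upper-RFNE if every agent $i$ has a multiplier $\lambda_i\ge0$ satisfying (U1) and a vector

$$
g_i\in\mathrm{Conv}\Big\{c_i-\Lambda_i^{\pi,P}\ :\ P\in\arg\min_{\mathcal P}L_i(\pi,\cdot,\lambda_i)\Big\}
\quad\text{with}\quad g_i\ge0,\quad\lambda_i^\top g_i=0. \tag{U2$'$}
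$$

When all entries of $\lambda_i$ are positive, this requires $g_i=0$, which is exactly the test in [1].

## 5 METHODS

Examples 4.3 and 4.4 motivate the following two assumptions.

**Assumption S** (Slater's condition)**.** For every $i$ and $\pi_{-i}$, some $\pi_i'$ satisfies $\bar\Lambda_{i,j}^{(\pi_i',\pi_{-i})}<c_{i,j}$ for all $j$.

**Assumption T** (Tightness)**.** For every $i$ and $\pi$, some $P\in\mathcal P$ satisfies both $V_i^{\pi,P}=\bar V_i^\pi$ and $\Lambda_i^{\pi,P}=\bar\Lambda_i^\pi$.

Assumption T is the common-kernel condition of [1, Remark 4.3], imposed at every profile. We do not assume the strong duality that accompanies it there.

The first lemma is needed only when $\mathcal P$ is not convex. It follows from Cramer's rule (Appendix A).

**Lemma 5.1.** *For every $\pi\in\Pi$ and $\hat P\in\prod_s\mathrm{Conv}\,\mathcal P_s$, there are finitely many $P^k\in\mathcal P$ and weights $\theta_k>0$ summing to one such that $v_f^{\pi,\hat P}=\sum_k\theta_kv_f^{\pi,P^k}$ for every $f$.*

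We now give each agent its own kernel $P_i$ and its own weights on reward and costs, taken from the simplex

$$
W=\Big\{(\alpha,u)\in\mathbb R_+\times\mathbb R_+^J\ :\ \alpha+\sum_ju_j=1\Big\}.
$$

The multiplier will be $u/\alpha$. Since $W$ is compact, no bound on the multiplier is needed. In the next lemma, $e_i$ stands for the excess of agent $i$'s costs over its thresholds.

**Lemma 5.2.** *Let $\mathcal P$ be convex, and let $e_i:\Pi\times\mathcal P\to\mathbb R^J$ be continuous for each $i$. Then there are $\pi\in\Pi$, $P_i\in\mathcal P$ and $(\alpha_i,u_i)\in W$ such that, for every $i$ and with $f_i=\alpha_iR_i-u_i^\top C_i$,*

$$
v_{f_i}^{(\pi_i',\pi_{-i}),P_i}\ \le\ v_{f_i}^{\pi,P_i}\ \le\ v_{f_i}^{\pi,P'}
\qquad\text{for all }\pi_i'\in\Pi_i,\ P'\in\mathcal P, \tag{5}
$$

$$
u_i^\top e_i(\pi,P_i)=\max\{0,\ e_{i,1}(\pi,P_i),\dots,e_{i,J}(\pi,P_i)\}. \tag{6}
$$

*Proof.* The set $X=\prod_i(\Pi_i\times\mathcal P\times W)$ is nonempty, compact and convex. For $x=(\pi_i,P_i,\alpha_i,u_i)_i\in X$, put $v_i=v_{f_i}^{\pi,P_i}$. For a second point $x'=(\pi_i',P_i',\alpha_i',u_i')_i$, put

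$$
H(x,x')=\sum_i\Big[\sum_s\big(T_{f_i}^{(\pi_i',\pi_{-i}),P_i}v_i\big)(s)-\sum_s\big(T_{f_i}^{\pi,P_i'}v_i\big)(s)+u_i'^\top e_i(\pi,P_i)\Big].
$$

By (1) and (2), $H$ is linear in $x'$ with coefficients continuous in $x$. So $H(x,x')=\langle F(x),x'\rangle$ for a continuous $F$.

By Brouwer's theorem, the map $x\mapsto\mathrm{Proj}_X(x+F(x))$ has a fixed point $x$, where $\mathrm{Proj}_X$ is Euclidean projection. Since $x$ is the point of $X$ nearest to $x+F(x)$, we have $\langle F(x),x'-x\rangle\le0$ for all $x'\in X$. That is, $x'=x$ maximizes $H(x,\cdot)$.

Each term of $H(x,\cdot)$ depends on its own block of $x'$, namely $\pi_i'(\cdot|s)$, $P_i'(\cdot|s,\cdot)$ or $(\alpha_i',u_i')$. These blocks vary independently, so every term is maximized separately. For the last term, this is (6). For the others, since $T_{f_i}^{\pi,P_i}v_i=v_i$, it says that

$$
T_{f_i}^{(\pi_i',\pi_{-i}),P_i}v_i\ \le\ v_i\ \le\ T_{f_i}^{\pi,P'}v_i
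\qquad\text{for all }\pi_i',\ P'.
$$

Now (3) gives (5). □

**Theorem 5.3** (Existence of equilibria in RCMGs)**.** *Consider an RCMG satisfying Assumption S.*

*(a) It has a first-order Upper-RFNE.*

*(b) If Assumption T also holds, it has an Upper-RFNE, which is in particular an RFNE.*

*Proof.* We may assume that $\mathcal P$ is convex. Indeed, by Lemma 5.1, replacing each $\mathcal P_s$ by its convex hull leaves $\bar V_i$, $\bar\Lambda_i$ and $\bar V_i^{SL}$ unchanged, and so preserves both assumptions. It also leaves the hull in (U2′) unchanged, because if $\hat P$ minimizes $L_i$ then so does each $P^k$ in its mixture.

Apply Lemma 5.2 with

$$
e_i(\pi,P)=\Lambda_i^{\pi,P}-c_i\ \text{ for (a)},
\qquad
e_i(\pi,P)=\bar\Lambda_i^{\pi}-c_i\ \text{ for (b)}.
$$

Fix $i$. Write $e=e_i(\pi,P_i)$, and let $m=u_i^\top e\ge0$ be the maximum in (6).

*The reward has positive weight.* Suppose $\alpha_i=0$. Then $u_i$ is a probability vector and $f_i=-u_i^\top C_i$. Averaging (5) over $\rho$ gives, for every $\pi_i'$,

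$$
u_i^\top\big(\Lambda_i^{(\pi_i',\pi_{-i}),P_i}-c_i\big)
\ \ge\ u_i^\top\big(\Lambda_i^{\pi,P_i}-c_i\big)
\ =\ \max_{P\in\mathcal P}u_i^\top\big(\Lambda_i^{\pi,P}-c_i\big).
$$

In case (a) the middle expression is $m$. In case (b) the last expression is $m$, by Assumption T. Either way the left side is nonnegative for every $\pi_i'$, contradicting Assumption S. Hence $\alpha_i>0$, and we set $\lambda_i=u_i/\alpha_i$.

*The policy condition.* Average (5) over $\rho$, divide by $\alpha_i$ and add $\lambda_i^\top c_i$ to obtain

$$
L_i\big((\pi_i',\pi_{-i}),P_i,\lambda_i\big)\ \le\ L_i(\pi,P_i,\lambda_i)\ \le\ L_i(\pi,P',\lambda_i)
\qquad\text{for all }\pi_i',\ P'.
$$

So $P_i$ minimizes $L_i(\pi,\cdot,\lambda_i)$, and the middle term equals $\bar V_i^{SL}(\pi,\lambda_i)$. The left term is at least $\bar V_i^{SL}((\pi_i',\pi_{-i}),\lambda_i)$. This proves (U1).

*The multiplier condition.* Every entry of $e$ is at most $m$, so $m=u_i^\top e\le(1-\alpha_i)m$. Thus $m=0$, which gives $e\le0$ and $\lambda_i^\top e=0$. In case (a), this is (U2′) with $g_i=-e=c_i-\Lambda_i^{\pi,P_i}$. In case (b), Assumption T gives $\bar V_i^{SL}(\pi,\lambda_i')=\bar V_i^\pi-\lambda_i'^\top e$ for all $\lambda_i'\ge0$. This is smallest at $\lambda_i'=\lambda_i$, which is (U2). Remark 4.2 then shows that $\pi$ is an RFNE. □

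## 6 DISCUSSIONS

**Role of the Assumptions** Neither assumption can be removed from Theorem 5.3(b): Example 4.3 satisfies T, and Example 4.4 satisfies S. Assumption S cannot be removed from part (a) either, since (U2) and (U2′) coincide when there is only one kernel, as in Example 4.3. With one kernel, part (b) recovers the existence of stationary equilibria in discounted CMGs [7]. With no constraints, (5) recovers a robust equilibrium from every starting state, as in [3].

**The First-Order Concept** Condition (U2′) imposes feasibility under a mixture of kernels that are worst for the combined payoff. It does not guarantee feasibility under every kernel. This matches the behavior described in Appendix G of [1], where the profile presented as an Upper-RFNE has worst-case cost $190/101$ against a threshold of $3/2$. By Remark 4.2, that profile violates (U2). It does satisfy Definition 4.5, with $\lambda_2=2$. In that game $R_2-2C_2$ vanishes identically, the kernel $p=0.95$ makes the constraint bind, and the unconstrained Agent 1 is indifferent.

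**Computation** Theorem 5.3 concerns existence only. We make no claim that iterating the projection map, or running Algorithm 1 of [1], converges to the equilibria found here.

# Supplementary Materials

## A NONCONVEX UNCERTAINTY SETS

We apply to kernels the determinant argument that Attia and Oliu-Barton [14] use for stationary strategies.

*Proof of Lemma 5.1.* Write each block $\hat P(\cdot|s,\cdot)$ as a finite convex combination of points of $\mathcal P_s$. Sampling the blocks independently with these weights gives a finitely supported random kernel $Q\in\mathcal P$. Any function $\phi$ that is affine in each block separately satisfies $\phi(\hat P)=\mathbf E\,\phi(Q)$.

In the notation of (2), let $D(P)=\det(I-\gamma M)$. It is positive, because $\det(I-t\gamma M)$ is nonzero for $t\in[0,1]$ and equals $1$ at $t=0$. Row $s$ of the augmented matrix $[\,I-\gamma M\mid r\,]$ is an affine function of block $s$ alone. By Cramer's rule, $D(P)$ and $D(P)\,v_f^{\pi,P}$ are therefore affine in each block separately. Hence

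$$
v_f^{\pi,\hat P}=\frac{\mathbf E\big[D(Q)\,v_f^{\pi,Q}\big]}{\mathbf E\big[D(Q)\big]}.
$$

This is a convex combination with positive weights that do not depend on $f$. □

## B NONEXISTENCE UNDER SLATER'S CONDITION

We verify Example 4.4. Define the dual function

$$
d_i(\lambda_i)=\max_{\pi_i'\in\Pi_i}\bar V_i^{SL}\big((\pi_i',\pi_{-i}),\lambda_i\big).
$$

At a fixed point of the composite map $\overline\Psi$ of [1, Eq. (19)], each agent satisfies (U1) for some minimizer $\lambda_i$ of $d_i$. The same holds at an Upper-RFNE, because (U1) and (U2) give

$$
d_i(\lambda_i)=\bar V_i^{SL}(\pi,\lambda_i)\le\bar V_i^{SL}(\pi,\lambda_i')\le d_i(\lambda_i').
$$

The following proposition therefore excludes both.

**Proposition B.1.** *In Example 4.4, no profile and multipliers satisfy (U1) for both agents with $\lambda_1$ a minimizer of $d_1$.*

*Proof.* Let $(x_{\mathsf A},x_{\mathsf B},x_{\mathsf O})$ be Agent 1's action probabilities at $s_0$, let $y$ be the probability of $a_2=1$, and write $\lambda=\lambda_1$. Nature minimizes separately for each joint action, so $\bar V_1^{SL}=x_{\mathsf A}h_{\mathsf A}+x_{\mathsf B}h_{\mathsf B}+x_{\mathsf O}h_{\mathsf O}$, where

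$$
\begin{aligned}
h_{\mathsf A}(\lambda)&=(1-y)\min\{2+\lambda,\ 8-2\lambda\}+y\min\{4+\lambda,\ 8-2\lambda\},\\
h_{\mathsf B}(\lambda)&=\min\{1+\lambda,\ 6-\lambda\},\\
h_{\mathsf O}(\lambda)&=\lambda.
\end{aligned}
$$

Thus $d_1=\max\{h_{\mathsf A},h_{\mathsf B},h_{\mathsf O}\}$. The triple $(h_{\mathsf A},h_{\mathsf B},h_{\mathsf O})$ equals $(2+2y,\,1,\,0)$ at $\lambda=0$ and $(2,3,3)$ at $\lambda=3$. So $d_1(0)=2+2y$ and $d_1(3)=3$.

Every other $\lambda$ has $d_1(\lambda)>\min\{2+2y,\,3\}$:

- On $(0,2]$, this holds because $h_{\mathsf A}$ is concave with $h_{\mathsf A}(0)=2+2y$ and $h_{\mathsf A}(2)=4$.
- On $(2,3)$, we have $h_{\mathsf B}>3$.
- On $(3,\infty)$, we have $h_{\mathsf O}>3$.

So $\lambda\in\{0,3\}$. If $\lambda=0$, then (U1) forces $x_{\mathsf A}=1$, and Agent 2's unique best response is $y=1$. But then $d_1(0)=4>d_1(3)$. If $\lambda=3$, then (U1) forces $x_{\mathsf A}=0$, and Agent 2's unique best response is $y=0$. But then $d_1(3)=3>d_1(0)$. In both cases $\lambda$ fails to minimize $d_1$. □

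The example also locates the faulty step in [1]. At $y=\tfrac12$, the minimizers of $d_1$ form the nonconvex set $\{0,3\}$. Agent 1's corresponding best responses form the set $\{x_{\mathsf A}=1\}\cup\{x_{\mathsf A}=0\}$, which is also nonconvex. This contradicts the convexity of $\overline\Psi(\pi)$ asserted in Lemmas 5.6 and D.2 of [1].
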